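\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\out}{^{\mathrm{out}}}
\newcommand{\inc}{^{\mathrm{in}}}
\newcommand{\transpose}{^\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}[1]{\langle #1\rangle}

\begin{document}

\title{The complexity of stationary solutions of Petri nets with priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the complexity of computing a stationary solution of a fluid timed Petri net with priorities from its initial marking. The results hold for the discrete and the continuous dynamics. They concern flow-bounded nets, a class which is recognized by linear programming and contains the nets in which every transition uses a conserved resource. With one priority place, having any number of priority levels, a stationary solution can be found in polynomial time. With two or more priority places, the problem is PPAD-complete. With two, it is already hard to compute the exact throughput of a stationary solution of a conservative net. When the number of priority places is unrestricted, stationary flows known to lie in $[0,1]$ are PPAD-hard to estimate with an error below $1/2$. The same threshold, between one and two non-free choice places, holds for the steady states of conservative continuous Petri nets under the infinite server semantics.
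\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Context}
Fluid models of timed Petri nets are meant to tell what throughput is obtained from given resources, that is, from a given initial marking. For consistent free choice nets with proportional routing, the answer is known. The dynamics is monotone, it is the dynamic programming equation of a semi-Markov decision process, and the throughput is computed by linear programming~\cite{CGQ95,GG04,ABG21}.

Priority rules destroy monotonicity. They appear in road traffic~\cite{FGQ11}, in emergency call centers~\cite{ABG15,ABG21} and in hospital emergency departments~\cite{ACG25}, and these systems are analyzed through their \emph{stationary solutions}. Allamigeon, B\oe{}uf and Gaubert~\cite{ABG17} proved that such solutions are the same for the discrete dynamics, in which tokens are held for a fixed time, and for a continuous dynamics, in which they are released at a fixed rate. They raised the problem of deriving the stationary flow from the initial marking. They solved it for a convergent trajectory along which the bottleneck places never change, under a semi-simplicity assumption.

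The general method has remained the enumeration of \emph{policies}, which assign a bottleneck place to every transition. There are exponentially many policies, even when a single place is subject to priority. Allamigeon, Capetillo and Gaubert~\cite{ACG25} showed how to process one policy in polynomial time. They expect that no polynomial time algorithm exists in general, because a related existence problem for tropical polynomial systems is NP-hard.

\subsection*{Contributions}
We classify the problem of finding a stationary solution by the number of priority places. Throughout, the net is assumed to be \emph{flow-bounded}, meaning that the state equation alone bounds the flows. This holds for conservative nets, and for the call center of~\cite{ABG17}, whose queue may grow without bound (Section~\ref{sec:stationary}).

For a net with $k$ priority places, we reduce the problem to a fixed point problem in dimension $k$, for a map which is evaluated by linear programming. Hence the problem belongs to PPAD, and it is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$. For $k=1$ we obtain a polynomial time algorithm, whatever the number of priority levels (Theorem~\ref{th:upper}, Section~\ref{sec:cutoffs}).

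For $k=2$ the problem is PPAD-complete, so it is as hard as finding a Nash equilibrium of a bimatrix game. The hard nets are conservative, their numerical data are integers at most $5$, and all their transitions fire at the same rate. It is hard to compute even the exact value of this single rate (Theorem~\ref{th:hard}, Section~\ref{sec:two}). The same construction shows that deciding whether the initial marking determines the stationary flow is coNP-complete, already for $k=1$ (Corollary~\ref{cor:unique}).

When $k$ is unrestricted, hardness does not depend on high precision. We consider networks of call centers with at most eight operators each, in which the flows of ordinary calls lie in $[0,1]$. Estimating these flows with an error below $1/2$, which is the error of the trivial guess, is PPAD-hard (Theorem~\ref{th:approx}, Section~\ref{sec:approx}).

Finally, the threshold is not specific to priority rules. Consider conservative continuous Petri nets under the classical infinite server semantics. A steady state is found in polynomial time if at most one place is not free choice, and the problem is PPAD-complete with two such places (Theorem~\ref{th:iss}, Section~\ref{sec:iss}).

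These results are about the stationary equations. We do not claim that a given trajectory converges to the solution which is computed.

\subsection*{Related work}
Allamigeon, Capetillo and Gaubert~\cite{ACG24} proved the existence of stationary solutions for general piecewise linear time-delay systems, under spectral conditions on all active policies. They let a discount rate tend to zero, as Kohlberg did for nonexpansive maps~\cite{Koh80}. Lemma~\ref{lem:discount} is an effective version of this strategy. It is restricted to Petri nets, and flow-boundedness replaces the spectral conditions. Under the infinite server semantics, J\'ulvez, Recalde and Silva~\cite{JRS05} bound the steady state throughput of mono-T-semiflow nets by branch and bound. Our hard nets with two priority places belong to this class.

Our classification resembles that of bimatrix games by rank. Rank one games are solved by a one-dimensional search~\cite{AGMS11}, whereas Mehta~\cite{Meh14} proved that rank three games are PPAD-hard. We use her theorem on planar fixed points, and the Pure-Circuit theorem of Deligkas, Fearnley, Hollender and Melissourgos~\cite{DFHM22}. The networks of Section~\ref{sec:approx} behave like the threshold games of~\cite{PP21}. Summarizing a priority order by one cutoff is familiar from matching markets~\cite{AL16}. Writing a circuit as the difference of two subtraction-free circuits is standard in tropical algebra, see for instance~\cite{ZNL18}.

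\section{Stationary solutions}\label{sec:stationary}

\subsection{General notation}
A net has a set $\Pcal$ of places and a set $\Qcal$ of transitions. The nonnegative $\Pcal\times\Qcal$ matrices $C^+$ and $C^-$ give the valuations of the arcs entering and leaving the places, and $C:=C^+-C^-$. We write $q\inc:=\{p: C^-_{pq}>0\}$ and $p\out:=\{q: C^-_{pq}>0\}$. The initial marking is $M^0\geq 0$, the holding time of $p$ is $\tau_p$, and $D:=\operatorname{diag}(\tau)$. All data are rational and written in binary. Holding times are positive, except in an auxiliary net of Section~\ref{sec:iss}. The two definitions below and the results of Section~\ref{sec:cutoffs} only require $\tau\geq 0$.

A place with several output transitions is of one of two kinds. A \emph{priority place} $p$ carries a total order on $p\out$, where $q\succ_p q'$ means that $q$ is served before $q'$. A \emph{conflict place} $p$ is the only upstream place of its outputs, and sends a fixed proportion $\mu_{qp}$ of its tokens to each $q\in p\out$.

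A conflict place $p$ can be \emph{split} into one place $p_q$ for each $q\in p\out$. The place $p_q$ has the holding time of $p$ and keeps only the output arc to $q$. Its initial marking and input valuations are those of $p$ multiplied by $\mu_{qp}$. This does not change the fluid dynamics, so we assume that conflict places have been split. Then every place which is not a priority place has at most one output.

\subsection{The continuous and the discrete dynamics}
For $f,u\in\R^\Qcal$, we set
\[
W(f,u):=M^0+Cu-DC^+f\,.
\]

\begin{definition}\label{def:stat}
The pair $(f,u)$ is \emph{admissible} if $f\geq0$, $u\geq 0$, $Cf\geq0$ and $W(f,u)\geq0$. A place $p$ is then \emph{empty} if $(Cf)_p=0$ and $W_p(f,u)=0$. A place $p\in q\inc$ is a \emph{bottleneck} of $q$ if it is empty and $f_{q'}=0$ for all $q'\prec_p q$. A \emph{stationary solution} is an admissible pair in which every transition has a bottleneck. The vector $f$ is then a \emph{stationary flow}.
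\end{definition}

Let us check that this is the notion of~\cite[\S4]{ABG17}, with the initial marking taken into account. In the continuous dynamics, $m_p$ tokens are being processed in place $p$ and $w_p$ tokens are waiting. Written for any number of priority levels, the equations are $\dot m=C^+f-D^{-1}m$, $\dot w=D^{-1}m-C^-f$ and
\begin{equation}\label{eq:cont}
f_q=\min_{p\in q\inc,\; w_p=0}\ \frac1{C^-_{pq}}\Big(\frac{m_p}{\tau_p}-\sum_{q'\succ_p q}C^-_{pq'}f_{q'}\Big)\,.
\end{equation}
Suppose that $m$ and $f\geq 0$ are constant, and that the state equation $m+w(0)=M^0+Cu$ holds with $u\geq0$. Then $m=DC^+f$ and $w(t)=W(f,u)+tCf$, so that $w$ stays nonnegative if and only if $(f,u)$ is admissible. The term of $p$ in~\eqref{eq:cont} exceeds $f_q$ by $\big((Cf)_p+\sum_{q'\prec_p q}C^-_{pq'}f_{q'}\big)/C^-_{pq}$. Hence~\eqref{eq:cont} says exactly that $q$ has a bottleneck.

In the discrete dynamics~\cite{ABG15,ABG21}, with a time step $h>0$, the real valued counters of the transitions satisfy
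\[
z_q(t)=\min_{p\in q\inc}\frac1{C^-_{pq}}\Big(M^0_p+\big(C^+z(t-\tau_p)\big)_p-\sum_{q'\succ_p q}C^-_{pq'}z_{q'}(t)-\sum_{q'\prec_p q}C^-_{pq'}z_{q'}(t-h)\Big)\,.
\]
For $z(t)=u+tf$, the term of $p$ exceeds $z_q(t)$ by $\big(W_p(f,u)+t(Cf)_p+h\sum_{q'\prec_p q}C^-_{pq'}f_{q'}\big)/C^-_{pq}$. Up to a shift of time, the nonnegative affine solutions are therefore given by Definition~\ref{def:stat} too.

A \emph{policy} $\pi$ selects a place $\pi(q)\in q\inc$ for every transition $q$. We denote by $S_\pi$ the set of admissible pairs in which $\pi(q)$ is a bottleneck of $q$ for every $q$. This set is a polyhedron. Finding a stationary solution thus amounts to finding a policy such that $S_\pi\neq\emptyset$.

\subsection{Flow-bounded nets}
Some nets have no stationary solution, for instance a circuit into which tokens are injected at a constant rate. The following condition excludes such examples.

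\begin{definition}
A net is \emph{flow-bounded} if $f=0$ in every pair $(f,u)$ which is admissible for the marking $M^0=0$.
\end{definition}

These pairs form the recession cone of the polyhedron of admissible pairs. The condition therefore means that the admissible flows are bounded, and it is tested by one linear program. Recall that a \emph{P-invariant} is a vector $y\geq0$ such that $y\transpose C=0$, and that a net is \emph{conservative} if it has a positive P-invariant. We always assume that every transition has an upstream place.

\begin{proposition}\label{prop:bounded}
Suppose that $\tau>0$, and that every transition has an upstream place in the support of a P-invariant $y$. Then the net is flow-bounded. In particular, conservative nets are flow-bounded.
\end{proposition}

\begin{proof}
Let $(f,u)$ be admissible for $M^0=0$. Then $0\leq y\transpose W(f,u)=-y\transpose DC^+f$. For $p$ in the support of $y$, we get $(C^-f)_p\leq(C^+f)_p=0$. Hence $f=0$.
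\end{proof}

The invariant may be taken in the net before splitting, because the inequalities of a conflict place $p$ are the sums of those of the places $p_q$.

\subsection{Complexity conventions}
PPAD is the class of total search problems introduced in~\cite{Pap94}. A problem in this class is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$~\cite{MP91}. We use two standard facts, which hold for a fixed polynomial $\psi$ and all $s$.
\begin{enumerate}
\item[(F1)] If a system of linear inequalities of bit size at most $s$ can be satisfied up to an additive error $2^{-\psi(s)}$, then it is feasible.
\item[(F2)] A nonzero univariate rational polynomial of bit size at most $s$ has no root in $(0,2^{-\psi(s)}]$.
\end{enumerate}
The first holds because the least error is the value of a linear program~\cite[Chapter~10]{Sch86}. The second is Cauchy's bound. We write $t^+:=\max(t,0)$ and $\clip{t}:=\min(t^+,1)$, and $\one$ is the all-ones vector.

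\section{Cutoffs and nets with one priority place}\label{sec:cutoffs}

In this section the net is flow-bounded. A priority place may have any number of outputs, and a transition may have several upstream priority places.

\subsection{The discounted problem}
We first merge $f$ and $u$ into one vector, to be thought of as $z=f/\lambda+u$ for a small $\lambda>0$. Let
\[
W^\lambda(z):=M^0+(C-\lambda DC^+)z\,,\qquad K^\lambda:=\{z\geq0: W^\lambda(z)\geq0\}\,.
\]
For a policy $\pi$, let $K^\lambda_\pi$ be the face of $K^\lambda$ on which, for every $q$, we have $W^\lambda_{\pi(q)}(z)=0$ and $z_{q'}=0$ for all $q'\prec_{\pi(q)}q$.

\begin{lemma}\label{lem:discount}
One can compute in polynomial time a number $\lambda_0>0$, with $\lambda_0\tau_p\leq1$ for all $p$, such that $K^{\lambda_0}$ is bounded, and such that $K^{\lambda_0}_\pi\neq\emptyset$ implies $S_\pi\neq\emptyset$ for every policy $\pi$.
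\end{lemma}

\begin{proof}
Put $K^\lambda$ in standard form, with the slack variables $W^\lambda(z)$. The constraint matrix $(\lambda DC^+-C\mid I)$ has full row rank. The minors of $(\lambda DC^+-C\mid I\mid M^0)$ are polynomials in $\lambda$ of polynomial bit size. By~(F2), we can compute $\lambda_0\leq 1/(1+\max_p\tau_p)$ such that each minor is identically zero or has no root in $(0,\lambda_0]$. By Cramer's rule, the bases and the signs of the entries of their simplex tableaux do not depend on $\lambda\in(0,\lambda_0]$.

Call \emph{branch} a vector $z(\lambda)$ of rational functions which belongs to $K^\lambda$ for all $\lambda\in(0,\lambda_0]$. Given a branch, let $n$ be the least positive integer such that $\lambda^nz(\lambda)$ is bounded near $0$. We expand
\begin{equation}\label{eq:expand}
\lambda^nz(\lambda)=f+\lambda u+O(\lambda^2)\,,\qquad
\lambda^nW^\lambda(z(\lambda))=\lambda^nM^0+Cf+\lambda(Cu-DC^+f)+O(\lambda^2)\,.
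\end{equation}
Both vectors are nonnegative. So in each entry, either the coefficient of order $0$ is positive, or it vanishes and the coefficient of order $1$ is nonnegative. It follows that, for $t$ large, the pair $(f,u+tf)$ is admissible for the marking $M^0$ if $n=1$, and for the zero marking if $n\geq2$. In the second case $f\neq0$ by minimality of $n$, which contradicts flow-boundedness. Hence $n=1$ for every branch.

If $K^{\lambda_0}$ were unbounded, some feasible tableau would exhibit an unbounded edge. This tableau would give a branch $z(\lambda)$ and a nonzero vector $r(\lambda)$ of rational functions such that $z(\lambda)+\lambda^{-N}r(\lambda)$ is a branch for every integer $N$. For $N$ large, this branch would have $n\geq 2$.

Finally, if $K^{\lambda_0}_\pi$ is nonempty, it contains a vertex of $K^{\lambda_0}$. A basis of this vertex defines a branch along which the supports of $z$ and $W^\lambda(z)$ are constant. The entries which vanish identically have zero coefficients in~\eqref{eq:expand}. Therefore $(f,u+tf)\in S_\pi$ for $t$ large.
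\end{proof}

From now on $\lambda=\lambda_0$. We compute $B:=2+\max\{z_q: z\in K^\lambda,\ q\in\Qcal\}$ by linear programming.

\subsection{Cutoffs}
Let $p_1,\dots,p_k$ be the priority places, and let $q_{i1}\succ\dots\succ q_{id_i}$ be the outputs of $p_i$. A vector of \emph{cutoffs} is a point $c$ of the box $X:=\prod_i[0,d_i]$. We remove the constraints of the priority places and replace them by quotas, which open one after the other as $c_i$ increases. Precisely, $R(c)$ is the polytope of the vectors $z$ such that
\begin{subequations}
\begin{align}
0\leq z_q&\leq B &&\text{for every transition } q\,,\label{eq:box}\\
W^\lambda_p(z)&\geq0 &&\text{for every } p\notin\{p_1,\dots,p_k\}\,,\label{eq:plain}\\
z_{q_{ij}}&\leq B\,(c_i-j+1)^+ &&\text{for all } i,j\,.\label{eq:quota}
\end{align}
\end{subequations}
It contains $0$. If $p$ has the single output $q$, then~\eqref{eq:plain} reads $C^-_{pq}z_q\leq M^0_p+(1-\lambda\tau_p)(C^+z)_p$, and the right-hand side is nondecreasing in $z$. If $p$ has no output, then~\eqref{eq:plain} follows from $z\geq0$. Thus $R(c)$ is closed under entrywise maximum, and it has a greatest element $z(c)$.

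We define the \emph{excess} $e_i(c):=W^\lambda_{p_i}(z(c))$, and we let $\Phi(c)$ be the projection of $c+e(c)$ on $X$. The vector $z(c)$ is the unique maximizer of $\one\transpose z$ over $R(c)$, so $\Phi$ is computable in polynomial time. Only the right-hand side of this linear program depends on $c$. By~\cite[Theorem~10.5]{Sch86}, the map $\Phi:X\to X$ is Lipschitz, with a constant $\Lambda$ computable in polynomial time.

\begin{lemma}\label{lem:cutoff}
One can compute in polynomial time a number $\delta>0$ with the following property. From any rational $c\in X$ such that $\|\Phi(c)-c\|_\infty\leq\delta$, one obtains in polynomial time a policy $\pi$ such that $K^\lambda_\pi\neq\emptyset$.
\end{lemma}

\begin{proof}
Consider the inequalities $z_q\geq0$, $z_q\leq0$, $z_q\geq B-1$, $W^\lambda_p(z)\geq0$ and $W^\lambda_p(z)\leq0$, for all $p$ and $q$. By~(F1), we can compute $\eta\in(0,1]$ such that any subset of them which is satisfiable up to $\eta$ is feasible. Let $\gamma\geq1$ bound the entries of $C^-$, and set $\delta:=\eta/(\gamma B)$. Note that $\delta\leq\eta$ and $\delta\leq1/B<1$. Let $c$ be as in the statement, and write $z=z(c)$ and $e=e(c)$.

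If $e_i<-\delta$, then $\Phi_i(c)>c_i+e_i$. So $\Phi_i(c)=0$ and $c_i\leq\delta$. The quotas then give $z_{q_{i1}}\leq B\delta$ and $z_{q_{ij}}=0$ for $j>1$, whence $e_i\geq-\gamma B\delta=-\eta$. Thus $e_i\geq-\eta$ for all $i$, and $z$ satisfies the inequalities of $K^\lambda$ up to $\eta$. No point of $K^\lambda$ has an entry at least $B-1$. By the choice of $\eta$, we deduce that $z_q<B-1$ for all $q$.

Fix a transition $q$. Since $z$ is the greatest element of $R(c)$, some constraint is tight at $z$ and is violated when $z_q$ increases. It is not~\eqref{eq:box}. If it is~\eqref{eq:plain}, then $p\in q\inc$ and $W^\lambda_p(z)=0$, and we set $\pi(q):=p$.

Otherwise $q=q_{ij}$ and $B(c_i-j+1)^+=z_q<B-1$, and we set $\pi(q):=p_i$. We have $c_i<j-1/B$, so the quotas force $z_{q_{ij'}}=0$ for all $j'>j$. Moreover $c_i<d_i-\delta$, so $e_i>\delta$ would give $\Phi_i(c)>c_i+\delta$. Hence $e_i\leq\delta\leq\eta$.

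The vector $z$ satisfies all the constraints of $K^\lambda_\pi$ up to $\eta$, so this set is nonempty.
\end{proof}

\begin{theorem}\label{th:upper}
A flow-bounded net has a stationary solution for every initial marking, and the problem of finding one belongs to PPAD. If the net has at most one priority place, with any number of outputs, then a stationary solution can be found in polynomial time.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:discount} and~\ref{lem:cutoff}, a point $c$ with $\|\Phi(c)-c\|_\infty\leq\delta$ yields a policy such that $S_\pi\neq\emptyset$. Linear programming then yields a stationary solution. Such a point exists by Brouwer's theorem. Finding it is in PPAD, because $\Phi$ is a polynomial time computable self-map of a box with a Lipschitz constant of polynomial bit size~\cite[Proposition~2.2]{EY10}.

If $k=0$, the box is a point. If $k=1$, the function $c\mapsto\Phi(c)-c$ is $(\Lambda+1)$-Lipschitz, nonnegative at $0$ and nonpositive at $d_1$. Bisection finds a suitable $c$ in $\lceil\log_2((\Lambda+1)d_1/\delta)\rceil$ steps.
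\end{proof}

\section{Nets with two priority places}\label{sec:two}

We now prove a converse: a piecewise linear fixed point problem in dimension $k$ can be embedded in a conservative net with $k$ priority places. The free choice part of a net computes minima and averages of counters, and a priority place performs one subtraction. So we first postpone all subtractions to the end of the computation.

\subsection{Averaging circuits}
A \emph{linear circuit} computes a map from $\R^k$ to $\R^k$ using rational constants, sums, multiplications by rational constants, minima and maxima. An \emph{averaging circuit} is arranged in layers. Layer $1$ consists of $k+2$ gates, with values $x_1,\dots,x_k,0,1$. Every other gate is a copy of a gate of the previous layer, or the minimum or the arithmetic mean of two distinct gates of the previous layer. All the values of an averaging circuit lie between the least and the greatest value of layer $1$.

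\begin{lemma}\label{lem:circuit}
Given a linear circuit $F$ and $\theta\in\N^k$, one can construct in polynomial time rationals $\varepsilon,\varepsilon'>0$ and an averaging circuit with $L+3$ layers, $L\geq2$, which has gates $G_1,\dots,G_k$ in layer $L$, gates $H_1,\dots,H_k$ in layer $L+2$ and a gate $E$ in layer $L+3$, such that for all $x\in\R^k$,
\[
G_i(x)-H_i(x)=\varepsilon\,(F_i(x)-x_i)\,,\qquad E(x)=\varepsilon'\,\theta\transpose x\,.
\]
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_N$ be the gates of $F$ in topological order. Let $\Delta_j$ be the product of the denominators of the constants used by $g_1,\dots,g_j$. Multiplications by integers can be done by repeated doubling, and $\max(g,h)=-\min(-g,-h)$. By induction on $j$, the functions $\Delta_jg_j$ are computed from $x,0,1$ by a circuit of polynomial size using only $+$, $-$ and $\min$. So are the functions $\Delta_N(F_i(x)-x_i)$.

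We represent each gate $g$ of this circuit by a pair $(g',g'')$ with $g=g'-g''$. The inputs are represented by $(g,0)$. Sums are taken entrywise, a change of sign swaps the two entries, and
\[
\min(g,h)=\min(g'+h'',\,h'+g'')-(g''+h'')\,.
\]
All the pairs, together with $\theta\transpose x$, are thus computed from $x,0,1$ by a circuit of polynomial size using only $+$ and $\min$.

We simulate this last circuit with one layer per gate. Each layer holds all the values computed so far, multiplied by a common power of $1/2$. For a minimum, we add a minimum gate and copy the earlier values. For a sum, we add the mean of the two arguments, or a copy if they are the same gate. We then halve the earlier values by averaging them with the gate $0$, which is itself copied. Three final layers of copies bring the gates $H_i$ and $E$ to the required depths.
\end{proof}

\subsection{The net of a circuit}
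We associate with this averaging circuit a net $\Ncal(F,\theta)$. Its transitions are the gates, a \emph{clock} $o$, and two transitions $a_i,b_i$ for each $i\leq k$. Its places are listed below. Unless stated otherwise, valuations and holding times are $1$ and initial markings are $0$.
\begin{enumerate}
\item[(N1)] For layer $1$, there is a place from $b_i$ to the gate $x_i$, a place from $o$ to the gate $0$, and a place with one token from $o$ to the gate $1$.
\item[(N2)] A copy or a minimum has one upstream place from each of its arguments. A mean has a single upstream place, which is fed by both arguments and has output valuation $2$.
\item[(N3)] The priority place $p_i$ is fed by $G_i$ and by the gate $x_i$. Its outputs are $a_i\succ b_i$. A place $r_i$ goes from $H_i$ to $a_i$. A place $s_i$, with three tokens and holding time $2$, goes from $o$ to $b_i$.
\item[(N4)] A place $p_0$ with one token goes from $E$ to $o$. For every transition $q\neq o$, a \emph{return place} with five tokens goes from $q$ to $o$.
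\end{enumerate}
This net is strongly connected and has no self-loop. Its priority places have two outputs each, and no transition has two upstream priority places. It therefore belongs to the class studied in~\cite{ABG17}.

\begin{proposition}\label{prop:net}
Suppose that $F$ maps $\R^k$ into $[0,1]^k$. Then $\Ncal(F,\theta)$ is conservative and $\ker C=\R\one$. Its stationary flows are exactly the vectors $\rho\one$ with
\begin{equation}\label{eq:rho}
\rho=\frac{1+\varepsilon'\,\theta\transpose x}{L+4}\,,\qquad\text{where } F(x)=x\,.
\end{equation}
\end{proposition}

\begin{proof}
We have $C\one=0$. Conversely, suppose that $C\xi\geq0$. The places $s_i$, then those of (N1) and (N2) layer by layer, and then the places $r_i$, show that $\xi_q\leq\xi_o$ for all $q$. The return places give $\xi_q\geq\xi_o$. So $\xi\in\R\one$ and $C\xi=0$. By Stiemke's lemma the net is conservative. Moreover, every admissible pair has $f=\rho\one$ with $\rho\geq0$, and a place is empty as soon as its entry in $W=W(f,u)$ vanishes.

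Define the level $\ell(q)$ of a gate to be its layer, and set $\ell(o)=\ell(b_i)=0$ and $\ell(a_i)=L+3$. We use the variables
\[
v_q:=u_q-u_o+\ell(q)\rho\,,\qquad x_i:=v_{b_i}\,.
\]
A place $p$ from $g$ to $q$, with unit valuations and unit holding time, has
\[
W_p=M^0_p+v_g-v_q+(\ell(q)-\ell(g)-1)\rho\,.
\]
The upstream place of the mean $q$ of $g$ and $h$ has $W_p=v_g+v_h-2v_q$. Hence the places of (N1) and (N2) have $W_p\geq0$, and provide a bottleneck for every gate, if and only if $v_q$ is the value of the gate $q$ on the input $x$ for all gates $q$. In that case,
\begin{equation}\label{eq:W}
W_{p_i}=G_i(x)-v_{a_i}\,,\quad W_{r_i}=H_i(x)-v_{a_i}\,,\quad W_{s_i}=3-x_i-2\rho\,,\quad W_{p_0}=1+E(x)-(L+4)\rho\,,
\end{equation}
and the return place of $q$ has $W_p=5+v_q-(\ell(q)+1)\rho$. For the first formula, note that
\[
W_{p_i}=(G_i(x)-L\rho)+(x_i-\rho)-(v_{a_i}-(L+3)\rho)-x_i-2\rho\,.
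\]

Consider a stationary solution. Since $a_i$ has a bottleneck, $v_{a_i}=\min(G_i(x),H_i(x))$. Therefore
\[
W_{p_i}=\varepsilon\,(F_i(x)-x_i)^+\,,\qquad W_{r_i}=\varepsilon\,(x_i-F_i(x))^+\,.
\]
From $W_{s_i}\geq0$ we get $x_i\leq3$ for all $i$, hence $E(x)\leq3$. Then $W_{p_0}\geq 0$ gives $(L+4)\rho\leq4$, and in particular $\rho<1$. If $p_i$ is a bottleneck of $b_i$, then $x_i\geq F_i(x)$. Otherwise $s_i$ is, and $x_i=3-2\rho>1\geq F_i(x)$. In both cases,
\[
x_i\geq F_i(x)\geq0\,.
\]
It follows that $v_q\geq0$ for all $q$, so every return place has $W_p\geq5-(L+4)\rho\geq1$. The bottleneck of the clock must be $p_0$, which gives the value of $\rho$ in~\eqref{eq:rho}. In particular $f_{b_i}=\rho>0$, so that $p_i$ is not a bottleneck of $a_i$. Hence $r_i$ is empty and $x_i\leq F_i(x)$. This proves that $F(x)=x$.

Conversely, let $F(x)=x$, so that $x\in[0,1]^k$. Define $\rho$ by~\eqref{eq:rho}. Let $v_{b_i}:=x_i$, let $v_q$ be the value of each gate $q$, and let $v_{a_i}:=G_i(x)=H_i(x)$. By~\eqref{eq:W}, the places $p_0$, $p_i$ and $r_i$ are empty. Since $(L+4)\rho\leq2$, the places $s_i$ and the return places have $W_p>0$. Taking $u_o$ large makes $u$ nonnegative. We obtain a stationary solution, in which $p_0$, $r_i$ and $p_i$ are bottlenecks of $o$, $a_i$ and $b_i$ respectively.
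\end{proof}

\subsection{Hardness}
Mehta~\cite[Theorem~14]{Meh14} proved that it is PPAD-hard to find a fixed point of a linear circuit mapping $[0,1]^2$ into itself. We have to recover both coordinates of a fixed point from the single number $\rho$.

\begin{theorem}\label{th:hard}
Finding a stationary solution of a flow-bounded net with two priority places is PPAD-complete. Moreover, consider the strongly connected conservative nets with $\ker C=\R\one$, with no conflict place, with two priority places of two outputs each, with valuations and holding times in $\{1,2\}$, and with initial markings in $\{0,\dots,5\}$. For these nets, it is PPAD-hard to compute exactly a number $\rho$ such that $\rho\one$ is a stationary flow.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:upper} and Proposition~\ref{prop:bounded}, it suffices to prove the second statement. Take an instance of Mehta's problem and apply $\clip{\cdot}$ to its inputs. This gives a linear circuit $\bar F:\R^2\to[0,1]^2$ with the same fixed points.

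Let $\sigma$ be a choice of one argument at every minimum and maximum gate. The inputs for which all these choices are correct form a polyhedron $P_\sigma$, on which $\bar F$ coincides with an affine map $x\mapsto A_\sigma x+\beta_\sigma$. The bit sizes of $P_\sigma$, $A_\sigma$ and $\beta_\sigma$ are polynomially bounded, uniformly in $\sigma$. The polynomial $t\mapsto\det(I-(1-t)A_\sigma)$ is nonzero, since it equals $1$ at $t=1$. By (F1) and (F2), we can compute $\eta\in(0,1)$ such that for every $\sigma$:
\begin{enumerate}
\item[(a)] if the system $x\in P_\sigma$, $A_\sigma x+\beta_\sigma=x$ is satisfiable up to $\eta$, then it is feasible;
\item[(b)] the matrix $I-(1-\eta)A_\sigma$ is invertible.
\end{enumerate}
Set $F:=(1-\eta)\bar F$. By~(b) and Cramer's rule, we can compute an integer $N$ such that the coordinates of all fixed points of $F$ are rationals with denominators at most $N$. Take $\theta:=(4N^2,1)$. By Proposition~\ref{prop:net}, the net $\Ncal(F,\theta)$ has the announced form.

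Let $\rho\one$ be a stationary flow of this net. By~\eqref{eq:rho}, we deduce from $\rho$ the number $x_1+x_2/(4N^2)$, for some fixed point $x$ of $F$. Distinct fractions with denominators at most $N$ differ by at least $1/N^2$. So $x_1$ is the only such fraction within $1/(4N^2)$ of this number, and continued fractions give it in polynomial time~\cite[\S6.1]{Sch86}. We then get $x_2$.

Finally, $\|\bar F(x)-x\|_\infty=\eta\|\bar F(x)\|_\infty\leq\eta$. Evaluating the circuit at $x$ gives a choice $\sigma$ with $x\in P_\sigma$. By~(a), linear programming finds an exact fixed point of $\bar F$ in $P_\sigma$.
\end{proof}

With one priority place, Theorem~\ref{th:upper} finds one stationary flow. The next result shows that it is hard to tell whether there are others.

\begin{corollary}\label{cor:unique}
Deciding whether a conservative net with one priority place and a given initial marking has a unique stationary flow is coNP-complete.
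\end{corollary}

\begin{proof}
A stationary flow exists by Theorem~\ref{th:upper}. Non-uniqueness is certified by two policies $\pi,\pi'$, since linear programming decides whether a point of $S_\pi$ and a point of $S_{\pi'}$ can have different flows.

For hardness, take a Boolean formula in conjunctive normal form with $n$ variables. For $x\in\R$, let
\[
t_1:=\clip{2x-1}\,,\qquad t_{j+1}:=\clip{\min(3t_j,\,3-3t_j)}\,,\qquad \xi_j:=\clip{3t_j-1}\,.
\]
The map $t_j\mapsto t_{j+1}$ sends both $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. So every $\xi\in\{0,1\}^n$ is obtained from some $x\in[1/2,1]$. Give the literals the values $\xi_j$ and $1-\xi_j$, and let $V(x)\in[0,1]$ be the minimum over the clauses of the greatest value of a literal. If the formula is satisfiable, then $V(x)=1$ for some $x\in[1/2,1]$. Otherwise $V<1$ everywhere.

The fixed points of $F(x):=\clip{x+V(x)-1}$ are $0$ and the points of $(0,1]$ at which $V=1$. By Proposition~\ref{prop:net}, the net $\Ncal(F,1)$ has a unique stationary flow if and only if the formula is unsatisfiable.
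\end{proof}

\section{Approximate flows in networks of call centers}\label{sec:approx}

Theorem~\ref{th:hard} relies on the low order digits of the throughput. We now show that, with many priority places, even coarse information is hard to obtain.

A \emph{network of call centers} is specified by an integer $n_i\in\{1,2,3,4\}$ and a set $J_i$ of at most two other centers, for each center $i$. Center $i$ has a pool $p_i$ with $2n_i$ tokens, the operators. Its outputs are $a_i\succ b_i$, which start an urgent call and an ordinary call respectively. Each of these two transitions is followed by a place, and then by a transition which returns the operator to $p_i$.

The other upstream place of $b_i$ is a queue fed by a transition of a clock. The clock is a circuit of two transitions and two places, with one token in each place. The other upstream place of $a_i$ is a queue which receives four tokens at each firing of $b_j$, for $j\in J_i$. All holding times and all other valuations are $1$, and all other initial markings are $0$. The net is flow-bounded by Proposition~\ref{prop:bounded}.

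\begin{lemma}\label{lem:center}
In every stationary solution, the flows $x_i:=f_{b_i}$ satisfy $x_i=\clip{n_i-4\sum_{j\in J_i}x_j}$.
\end{lemma}

\begin{proof}
A transition with a single upstream place has this place empty. It follows that the clock has flow $1$, that $(Cf)_{p_i}=0$, and that $W_{p_i}=2(n_i-f_{a_i}-x_i)$. Let $U:=4\sum_{j\in J_i}x_j$. Admissibility gives $f_{a_i}\leq U$, $0\leq x_i\leq1$ and $f_{a_i}+x_i\leq n_i$. If $p_i$ is a bottleneck of $a_i$, then $x_i=0$ and $n_i=f_{a_i}\leq U$, and the formula holds. Otherwise $f_{a_i}=U$. Since $b_i$ has a bottleneck, we then have $x_i=\min(1,n_i-U)\geq0$.
\end{proof}

An instance of \emph{Pure-Circuit} consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. One must label the nodes by $0$, $1$ or $\bot$, subject to the following rules. The output of a NOR gate is $1$ if both inputs are $0$, and it is $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and if the input is in $\{0,1\}$ then both outputs equal it. Finding such a labeling is PPAD-complete~\cite[Theorem~2.1]{DFHM22}.

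\begin{theorem}\label{th:approx}
Given a network of call centers, it is PPAD-hard to find numbers $\tilde x_i$ such that some stationary flow $f$ satisfies $|\tilde x_i-f_{b_i}|<1/2$ for all $i$. The constant guess $\tilde x_i=1/2$ has error at most $1/2$.
\end{theorem}

\begin{proof}
The last statement follows from Lemma~\ref{lem:center}. By the same lemma, we may describe a center by its equation. We create a center for every node of a Pure-Circuit instance. For a NOR gate with inputs $i,j$ and output $l$, we take $x_l=\clip{3-4x_i-4x_j}$. For a PURIFY gate with input $i$ and outputs $j,l$, we use two auxiliary centers and take
\[
y=\clip{2-4x_i}\,,\qquad y'=\clip{3-4x_i}\,,\qquad x_j=\clip{1-4y}\,,\qquad x_l=\clip{1-4y'}\,.
\]
For every node $i$, we add two more centers, with flows $\alpha_i=\clip{1-4x_i}$ and $\beta_i=\clip{4-4x_i}$.

Given the estimates, we label the node $i$ by $0$ if $\tilde\alpha_i>1/2$, by $1$ if $\tilde\beta_i<1/2$, and by $\bot$ otherwise. The label $0$ implies $\alpha_i>0$, so $x_i<1/4$. The label $1$ implies $\beta_i<1$, so $x_i>3/4$. In particular these two cases are exclusive. Conversely, if $x_i\in\{0,1\}$, then $i$ is labeled by $x_i$.

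At a NOR gate, $x_i,x_j<1/4$ gives $x_l=1$, and $\max(x_i,x_j)>3/4$ gives $x_l=0$. At a PURIFY gate, $x_i<1/4$ gives $x_j=x_l=0$, and $x_i>3/4$ gives $x_j=x_l=1$. Moreover $x_j=1$ if $x_i\geq1/2$, and $x_l=0$ if $x_i\leq1/2$. So the labeling satisfies all the gates.
\end{proof}

\begin{remark}
In the case study of~\cite{ABG17}, a change of semantics makes the simulated throughputs agree with the stationary ones. Theorem~\ref{th:approx} limits how far this can go. Suppose that, for some semantics, a simulation of polynomial cost gave estimates with error below $1/2$ on every network of call centers, with probability at least $2/3$. Then every problem in PPAD would have a randomized polynomial time algorithm.
\end{remark}

\section{The infinite server semantics}\label{sec:iss}

In the classical continuous model~\cite{JRS05}, each transition has a rate $\kappa_q>0$ and there are no routing rules. The marking evolves by
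\[
\dot M=C\varphi(M)\,,\qquad \varphi_q(M):=\kappa_q\min_{p\in q\inc}M_p/C^-_{pq}\,.
\]
A \emph{steady state} is a marking $M=M^0+Cu\geq0$, with $u\geq0$, such that $C\varphi(M)=0$. As in~\cite{ABG17}, a place is \emph{free choice} if it has at most one output, or if it is the only upstream place of all its outputs. A conservative net such that $\ker C$ is spanned by a positive vector is called \emph{mono-T-semiflow}.

\begin{theorem}\label{th:iss}
For conservative nets under the infinite server semantics, finding a steady state belongs to PPAD. It takes polynomial time if at most one place is not free choice. If two places are not free choice, it is PPAD-hard to compute the exact flow of a steady state, even for mono-T-semiflow nets with rates in $\{1/2,1\}$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} We build a net with priorities on the same places and transitions. A free choice place $p$ gets the holding time $\tau_p:=1/\sum_{q\in p\out}\kappa_q$, or $1$ if it has no output. If it has several outputs, it becomes a conflict place with $\mu_{qp}:=\kappa_q\tau_p$.

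Every other place $p$ becomes a priority place with $\tau_p:=0$. We attach to it a circuit $p\to t_p\to h_p\to t'_p\to p$ with unit valuations, where $t_p,t'_p$ are new transitions and $h_p$ is a new place. The transition $t_p$ has the lowest priority at $p$, and the other outputs are ordered arbitrarily. For each original output $q$ of $p$, we add a \emph{permit place} from $t_p$ to $q$, with input valuation $\kappa_q/C^-_{pq}$ and output valuation $1$. The new places have holding time $1$ and no token.

A positive P-invariant $y$ of the original net extends by $y_{h_p}:=y_p$, and by $0$ on the permit places. Consider a pair which is admissible for the zero marking. As in Proposition~\ref{prop:bounded}, no flow enters or leaves the free choice places and the places $h_p$. Thus $f_{t_p}=f_{t'_p}=0$, and the permit places force the remaining flows to vanish. So the new net is flow-bounded, and Theorem~\ref{th:upper} applies to it.

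Take a stationary solution of the new net, let $(f,u)$ denote its restriction to the original transitions, and set $M:=M^0+Cu$. The place $h_p$ is empty, so $f_{t'_p}=f_{t_p}$ and $u_{t_p}-u_{t'_p}=f_{t_p}$. Hence $M\geq0$ and $Cf\geq0$, and $Cf=0$ because the net is conservative. We claim that
\[
f_q\leq\kappa_qM_p/C^-_{pq}\qquad\text{for all } p\in q\inc\,,
\]
with equality if the bottleneck of $q$ is $p$, or the split place $p_q$, or the permit place from $t_p$ to $q$. There are three cases.
\begin{itemize}
\item If $p\out=\{q\}$, then $W_p=M_p-C^-_{pq}f_q/\kappa_q$, which proves the claim.
\item If $p$ is a conflict place, all its split places are empty. This gives $C^-_{pq}f_q=\mu_{qp}(C^+f)_p$ and, by summation, $M_p=\tau_p(C^+f)_p$. So equality holds.
\item If $p$ is a priority place, it is the only upstream place of $t_p$, so it is empty. This gives $M_p=f_{t_p}$. The claimed inequality is then the flow inequality of the permit place, and it is tight if that place is empty. If $p$ is a bottleneck of $q$, then $f_{t_p}=0$ and both sides vanish.
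\end{itemize}
Therefore $f=\varphi(M)$, and $M$ is a steady state.

\emph{Hardness.} Take the net $\Ncal(F,\theta)$ from the proof of Theorem~\ref{th:hard}, with $\kappa_{b_i}:=1/2$ and all other rates equal to $1$. Only $p_1$ and $p_2$ are not free choice. A steady state $M=M^0+Cu$ has $\varphi(M)=\rho\one$ for some $\rho\geq0$. We show that $(\rho\one,u)$ is a stationary solution of the net with priorities, which suffices by that proof.

For every arc $(p,q)$ other than the arcs $(p_i,a_i)$, our choice of rates and holding times gives
\[
W_p(\rho\one,u)=M_p-C^-_{pq}\,\rho/\kappa_q\,.
\]
Every place has such an arc, so $W\geq0$. Moreover, a place which attains the minimum in $\varphi_q(M)$ along such an arc is a bottleneck of $q$. It remains to consider the case where $p_i$ attains the minimum for $a_i$. Then $\rho=M_{p_i}\geq2\rho$. So $\rho=0$ and $W_{p_i}=0$, and $p_i$ is a bottleneck of $a_i$ in this case too.
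\end{proof}

\section{Conclusion}
For flow-bounded nets, the polynomial time computability of a stationary solution extends from free choice nets to nets with one priority place. It does not extend to two priority places, unless every problem in PPAD can be solved in polynomial time. The reason is that each priority place contributes one dimension to a fixed point problem. Our hardness result for two places concerns exact values, and our inapproximability result uses many places. We leave open the complexity of approximation for a fixed number of priority places, and the complexity of the problem when the stationary flow is promised to be unique.

\end{document}
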